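# Transporting Effects Across Time on Every Outcome Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treatment effects can be transported across time when they are separable, meaning that the matrix of effects, indexed by comparison and period, is within γ of rank R. Separability can be lost when the outcome is capped, logged or dichotomized. We ask what follows if it holds on every monotone scale, with the factors free to change between scales. We show that one synthetic difference-in-differences formula, with weights that do not depend on the scale, then transports the whole distributional effect. With O(R) anchor trials, an average of two such formulas has error O(R^{3/2}γ), whatever the size or conditioning of the archive. No estimator improves on this order. For a randomly placed target, we give a polynomial-time, finite-sample confidence band that attains it up to sampling error. A single prespecified scale can be transported with error O(γ), so R^{3/2} is the price of leaving the scale open.

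## 1 Introduction

An average treatment effect belongs to an outcome scale. A promotion may be judged by revenue, by revenue capped at a high quantile, or by whether the customer bought anything. A training program may be judged by earnings or by their logarithm. Randomization identifies all these effects together. The assumptions that carry an effect beyond its trial usually single out one of them.

Parikh et al. (2026) transport effects across time by assuming that outcome means factor into R treatment terms and R temporal terms. Other comparisons, replicated at the source and target times, serve as anchors. The transported average treatment effect (TATE) is a matrix ratio of observed effects, and a first-order bound describes its bias under contamination of size γ. Subject knowledge seldom says on which scale such a factorization holds. This paper asks what separability implies when it does not depend on that choice.

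Applying the ratio scale by scale does not settle the question. Each scale may have its own temporal factors and need its own anchors, and the ratio is unstable wherever the anchor effects are nearly singular. Our starting point is that a mixture of scales is again a scale. We can therefore differentiate the ratio at one well-chosen scale in the direction of any other. The derivative is a linear transport formula, and inequalities for polynomials bound its error.

**Contributions.** First, we show that separability on every scale is equivalent, up to a factor of two in the rank, to a synthetic difference-in-differences identity between distributions. The equivalence is stable under contamination. Second, we determine the optimal amplification of contamination, which is of order $R^{3/2}$. This is the main result. Third, we construct a confidence band that covers all scales at once and needs no condition on anchor strength. Fourth, we show that when contamination decays with the rank as $\gamma_R$, the distributional effect can be recovered from large archives if and only if $\inf_R R^{3/2}\gamma_R=0$.

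## 2 Setup and Assumptions

**Notation.** There are $K$ comparisons $(a_k,b_k)$ and $T$ periods. A period specifies an administration time and a measurement time, and $Y_t(a)$ is the potential outcome in period $t$. A *scale* is a nondecreasing function $g:\mathbb R\to[0,1]$, and $\mathcal G$ is the set of scales. A *threshold* is a scale $1\{y\ge c\}$. Define
$$\tau_{kt}(g)=\mathbb E\big[g(Y_t(a_k))-g(Y_t(b_k))\big]=\int g\,dD_{kt},$$
where $D_{kt}$ is the difference between the two outcome laws. We write $\tau(g)$ for the $K\times T$ matrix and $\tau_{IJ}(g)$ for its submatrix on rows $I$ and columns $J$.

**Standard assumptions.** Trials are randomized, free of interference, and sampled from a common population. A trial in cell $(k,t)$ then identifies $D_{kt}$.

**Scale-free separability.** We impose the contaminated model of Parikh et al., at the level of contrasts, on each scale separately.

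**Assumption 1.** For every $g\in\mathcal G$ there are $\theta_k^g,\Lambda_t^g\in\mathbb R^R$ such that
$$|\tau_{kt}(g)-(\theta_k^g)^\top\Lambda_t^g|\le\gamma\qquad\text{for all }k,t.$$

No relation between the factors on different scales is assumed. Two mechanisms give $R=1$ and $\gamma=0$. If time changes only the share of units who respond, then $D_{kt}=\Lambda_tH_k$ for signed measures $H_k$. If treatments change only who buys, and time changes only what buyers spend, then $D_{kt}=\theta_kG_t$. In the second case the temporal factor depends on the scale.

**Target estimand.** Every cell has a trial except the target $(k^\star,t^\star)$. We seek the TATE on all scales, $g\mapsto\tau_{k^\star t^\star}(g)$. An error $\ell$ is measured by $\|\ell\|=\sup_{g\in\mathcal G}|\ell(g)|$. For differences of distributions this is the Kolmogorov distance.

## 3 Identification

We first derive the form of the transport formula, and then find its best possible error. Proofs are in Appendices B and C.

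Given anchors $I$, source periods $J$, and weight vectors $w_k$ and $v_t$, define
$$\Psi_{kt}(g)=w_k^\top\tau_{It}(g)+\tau_{kJ}(g)\,v_t-w_k^\top\tau_{IJ}(g)\,v_t.\tag{1}$$
This has the synthetic difference-in-differences form of Arkhangelsky et al. (2021), with signed weights.

**Theorem 1 (Linear transport).** *Under Assumption 1 there are sets with $|I|=|J|\le R$ and weights with entries in $[-1,1]$, none depending on $g$, such that*
$$\|\tau_{kt}-\Psi_{kt}\|\le4(R+1)^4\gamma\qquad\text{for all }k,t.$$
*Conversely, if a formula (1) with $|I|,|J|\le R$ has error at most $\gamma$ in every cell, then Assumption 1 holds with rank $2R$.*

When $\gamma=0$, the theorem gives
$$D_{kt}=\sum_{i\in I}w_{ki}G_{it}+\sum_{j\in J}v_{tj}H_{kj},$$
with $G_{it}=D_{it}$ and $H_{kj}=D_{kj}-\sum_iw_{ki}D_{ij}$. Every exactly scale-free archive is thus a signed sum of the two mechanisms of Section 2.

**Corollary 1 (One informative scale suffices).** *Let Assumption 1 hold with $\gamma=0$. Suppose $A=\tau_{IJ}(g_0)$ is an invertible $R\times R$ matrix for some scale $g_0$. Put $w_k^\top=\tau_{kJ}(g_0)A^{-1}$ and $v_t=A^{-1}\tau_{It}(g_0)$. Then $\tau_{kt}=\Psi_{kt}$ on every scale. In particular, $D_{kt}$ is identified for $k\notin I$ and $t\notin J$.*

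For example, at rank one an anchor that changes the spread of the outcome but not its mean makes the ratio formula read $0/0$. Corollary 1 still identifies the transported mean effect.

**Why a double difference, and why all scales?** Weights on anchors alone, or on periods alone, do not suffice. If $D_{kt}=G_t+H_k$ with linearly independent measures, the rank is at most two on every scale. Yet no row of $D$ is a combination of other rows, and no column is a combination of other columns. Separability at each threshold does not suffice either: the hard models of Theorem 3 have rank at most one at every threshold.

### 3.1 The Sharp Cost of Separability Violations

The factor $R^4$ falls to $R^{3/2}$ if we use more anchors and fit the weights on a complex combination of scales. For $\gamma>0$, set
$$\mathcal H=\{g_1-g_2+i(g_3-g_4):g_1,\dots,g_4\in\mathcal G\},\qquad d=8R,\qquad \delta^2=512R\gamma^2.$$
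A *state* is a triple $(I,J,h)$ with $|I|=|J|=2d-1$ and $h\in\mathcal H$. With $A=\tau_{IJ}(h)$, its *value* is $\det(\mathrm{Id}+\delta^{-2}AA^*)$. Its weights are the ridge weights
$$w_k^\top=\tau_{kJ}(h)A^\dagger,\qquad v_t=A^\dagger\tau_{It}(h),\qquad A^\dagger=A^*(\delta^2\mathrm{Id}+AA^*)^{-1}.\tag{2}$$

A *move* has three parts:

1. Add one new row and one new column.
2. Delete one row and one column, possibly those just added.
3. Replace $h$ by $(dh+\zeta g)/(d+1)$, where $g$ is a threshold and $\zeta^{2d+1}=1$.

A state is *stable* if no move more than doubles its value. Any state of maximal value is stable.

**Theorem 2 (Upper bound).** *Let Assumption 1 hold with $\gamma>0$, and let $K,T\ge16R$. At every stable state,*
$$\|\tau_{kt}-\operatorname{Re}\Psi_{kt}\|\le C_0R^{3/2}\gamma\qquad\text{for all }k\notin I,\ t\notin J,$$
*where $C_0$ is an absolute constant. One may take $C_0=6100$.*

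Write $w=w'+iw''$ and $v=v'+iv''$. Then $\operatorname{Re}\Psi$ is the average of two real formulas (1), with weights $(w'+w'',v'-v'')$ and $(w'-w'',v'+v'')$.

**Theorem 3 (Lower bound).** *For all $K,T$ and $0<\rho\le1$ there is a family of outcome models with the following properties.*

*(a) Each model satisfies Assumption 1 for every $R\ge1$, with $\gamma=46\rho R^{-3/2}$.*

*(b) In each model, every cell has a scale on which its effect is $\pm\rho$ and all other effects are zero.*

*(c) Let the target cell be drawn uniformly. For any estimator that uses the exact outcome laws of all other cells, some model in the family makes the error at least $\rho$ with probability at least $1/2$.*

Take $\rho=\min(1,R^{3/2}\gamma/46)$. By (b), no choice or number of anchors improves the order in Theorem 2. By (c), nonlinear methods do not improve it either.

### 3.2 Relationship to Prior Work

Roth and Sant'Anna (2023) characterize when parallel trends holds on every monotone scale. Theorem 1 treats the corresponding question for factor models and allows violations. Its case $\gamma=0$ is the classical argument of Flanders (1962) for linear spaces of low-rank matrices. The new content is stability under contamination and its sharp order. Unlike the breakdown frontier of Parikh et al., our bounds hold for every $\gamma$ and contain no condition number. They rest on a stronger separability assumption and on selecting the anchors. Appendix A gives further credits.

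## 4 Estimation and Inference

The anchors in Theorems 1 and 2 are chosen using the whole array. Some link between the target and the observed cells is unavoidable, since a matrix with one nonzero entry has rank one. We use a design-based link.

**Assumption 2.** The target is uniformly distributed over the $KT$ cells, independently of the outcomes that a trial in each cell would produce.

**Estimator.** Suppose each trial has $n$ i.i.d. units per arm, and let $\hat\tau(g)$ contain the differences in sample means. Put
$$\varepsilon_n=\sqrt{2\log(4KT/\alpha)/n},\qquad\bar\gamma=\gamma+\varepsilon_n.$$
The *training array* omits row $k^\star$ and column $t^\star$. Select a state from it, using $\hat\tau$ and $\bar\gamma$ in place of $\tau$ and $\gamma$, by one of two rules.

- **Exhaustive search.** Take a state of maximal value. Set $s=16R$.
- **Local search.** Start from the first $2d-1$ rows and columns, with $h=0$. Make moves that more than double the value, stopping when none exists or after $N=\lceil6R\{1+\log(1+4R/\bar\gamma^2)\}\rceil$ moves. Set $s=16R+N$.

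Ties between blocks $(I,J)$, or between added pairs $(k,t)$, are broken lexicographically. Any remaining choice depends only on the current state and the data in the block concerned.

Let $\hat\Psi_{kt}$ be the real part of (1), computed from $\hat\tau$ with weights (2). Let $\hat B$ be the largest residual $\|\hat\tau_{kt}-\hat\Psi_{kt}\|$ over training cells with $k\notin I$ and $t\notin J$.

**Theorem 4 (Simultaneous band).** *Let Assumption 2 hold and let $K,T>16R$. With probability at least $1-\alpha-s(1/K+1/T)$, both statements below hold.*

*(a) Whether or not Assumption 1 is true, $\|\tau_{k^\star t^\star}-\hat\Psi_{k^\star t^\star}\|\le\hat B+\varepsilon_n$.*

*(b) If Assumption 1 is true, $\hat B\le C_0R^{3/2}(\gamma+\varepsilon_n)$.*

*Local search uses a number of arithmetic operations polynomial in $K,T,n$. With exact outcome laws and $\gamma>0$, parts (a) and (b) hold with $\varepsilon_n=\alpha=0$.*

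The reported band does not involve $C_0$. It remains valid if the scale is chosen after seeing the data.

**Why one scale is easier.** The following benchmark shows that the dependence on $R$ comes entirely from leaving the scale open.

**Proposition 1.** *Fix one scale $g$ such that $\tau(g)$ is entrywise within $\gamma>0$ of rank $R$. Let $I,J$ contain all non-target rows and columns, and put $A=\tau_{IJ}(g)$. Predict the target by $\tau_{k^\star J}(g)A^\dagger\tau_{It^\star}(g)$, using $\delta^2=KT\gamma^2/R$. Under Assumption 2, the error $e$ satisfies $\mathbb E[e^21_\Omega]\le8\gamma^2$ for an event $\Omega$ of probability at least $1-4R(1/K+1/T)$.*

**Corollary 2 (A threshold at exponent 3/2).** *Fix a sequence $(\gamma_R)$, and consider all models satisfying Assumption 1 with $(R,\gamma_R)$ for every $R$. Suppose Assumption 2 holds, exact outcome laws are observed, and $K,T\to\infty$. Uniformly consistent estimation on one prespecified scale is possible if $\inf_R\gamma_R=0$. On all scales at once, it is possible if and only if $\inf_RR^{3/2}\gamma_R=0$.*

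## 5 Discussion and Conclusion

Separability that does not depend on the outcome scale has a linear form: the distributional effect is a weighted double difference of observed effects. Violations of size $\gamma$ perturb this identity by order $R^{3/2}\gamma$, and that order is optimal.

**Scope and limitations.** Assumption 1 is stronger than separability of means, and Theorem 1 can also be read as showing how much it demands. Assumption 2 is stronger than exogenous timing because it also randomizes the comparison. Coverage is an average over target cells, and it is useful only when $K$ and $T$ are large relative to $s$. The constants are far from optimized, and we do not claim that the sampling term is sharp. The lower bound for large archives lets baseline outcome laws differ between cells. Appendix B.4 gives a version with a common control for small $\rho$. We report no simulations or data analysis.

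## Appendix A. Related Work

**Distributional panel methods.** Athey and Imbens (2006) obtain scale invariance from a monotone structural model. Gunsilius (2023) and Sun et al. (2023) use common weights across quantiles or outcomes, justified by shared latent structure. Here nothing is assumed to be shared between scales, and common weights are a conclusion.

**Low-rank matrices.** Flanders (1962) and Eisenbud and Harris (1988) study spaces in which every matrix has exactly bounded rank. Goreinov and Tyrtyshnikov (2011) show that a maximal minor reconstructs one approximately low-rank matrix to within $(R+1)^2\gamma$. Inequality (3) below is their argument. Osinsky and Zamarashkin (2018) improve such bounds using extra rows and columns. Theorem 2 handles a whole convex family with one linear formula, and we know of no earlier result of this kind.

**Borrowed techniques.** Bounding the derivative of a polynomial on a small complex circle is standard (Harris, 1975). The local search is an exchange algorithm in the style of Fedorov (1972). The lower bound uses the nearly orthogonal vectors of DeVore (2007). The coverage proof is a sample-compression argument (Littlestone and Warmuth, 1986; Calafiore and Campi, 2005). Random targets appear in Bottmer et al. (2024) and Chen (2023).

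## Appendix B. Proofs for Identification Results

The set $\{\tau(g):g\in\mathcal G\}$ is compact by Helly's selection theorem and bounded convergence, so the maxima we use exist. Every scale satisfies $g=\int_0^11\{g>x\}\,dx$, and each integrand is a pointwise limit of thresholds. It therefore suffices to bound a residual on thresholds.

For $k\notin I$ and $t\notin J$, let $B(h)$ be the submatrix of $\tau(h)$ on rows $I\cup\{k\}$ and columns $J\cup\{t\}$, with $k$ and $t$ placed last. Write $\ell=\tau_{kt}-\Psi_{kt}$, which is linear in its argument.

### B.1 Proofs of Theorem 1 and Corollary 1

Let $r\le R$ be the largest order for which some $\tau(g)$ has a nonzero minor. If $r=0$, all effects vanish. Otherwise choose $(I,J,g_0)$ with $|I|=|J|=r$ to maximize $V=|\det\tau_{IJ}(g_0)|$, and define the weights as in Corollary 1. By Cramer's rule their entries lie in $[-1,1]$. If $k\in I$ or $t\in J$, one weight vector is a coordinate vector and (1) is exact. Assume neither holds.

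*Step 1: Bordered determinants are small.* We claim that for every scale $g$,
$$|\det B(g)|\le(R+1)^2\gamma V.\tag{3}$$
Suppose $B=B(g)$ is invertible, which forces $r=R$. Then $B-E$ is singular for some $E$ with entries at most $\gamma$ in absolute value. So $x=B^{-1}Ex$ for some $x\ne0$, and taking $\ell_1$ norms gives $1\le\gamma\sum_{ij}|(B^{-1})_{ij}|$. Each summand is at most $V/|\det B|$ by maximality. This proves (3).

*Step 2: Differentiate along a mixture.* Fix $g$, and put $g_x=(1-x)g_0+xg$ for $x\in[0,1]$. Let $p(x)=\det B(g_x)$ and $q(x)=\det\tau_{IJ}(g_x)$. Near $x=0$,
$$\frac{p(x)}{q(x)}=\tau_{kt}(g_x)-\tau_{kJ}(g_x)\,\tau_{IJ}(g_x)^{-1}\tau_{It}(g_x).$$
At $x=0$ the right side has value $\ell(g_0)$ and derivative $\ell(g-g_0)$. Hence
$$\ell(g)=\frac{p(0)}{q(0)}+\frac{p'(0)}{q(0)}-\frac{p(0)q'(0)}{q(0)^2}.\tag{4}$$

*Step 3: Bound the derivatives.* Markov's polynomial inequality states that $|f'(0)|\le2j^2\max_{[0,1]}|f|$ when $f$ has degree at most $j$. We have $|q|\le V=|q(0)|$ on $[0,1]$. With (3) and (4), this gives
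$$|\ell(g)|\le(R+1)^2\gamma\,\{1+2(R+1)^2+2R^2\}\le4(R+1)^4\gamma.$$

For the converse, the first term of (1) defines a matrix of rank at most $|I|$. The other two terms together define one of rank at most $|J|$.

In Corollary 1 we have $p\equiv0$ and $q(0)\neq0$, so (4) gives $\ell=0$ without maximality. A finite signed measure is determined by its values on half-lines, so $D_{kt}$ is identified. ∎

### B.2 Properties of the Regularized Determinant

For a complex matrix $X$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, put
$$\Phi(X)=\det(\mathrm{Id}+XX^*)=\sum_{|S|=|S'|}|\det X_{SS'}|^2,\qquad\mathrm{df}(X)=\sum_i\frac{\sigma_i^2}{1+\sigma_i^2}.$$
The expansion is Cauchy–Binet, with the empty minor equal to one. Let $\pi_X$ give probability $|\det X_{SS'}|^2/\Phi(X)$ to the pair $(S,S')$.

**Lemma 1.**

*(a) If $X-E$ has rank at most $r$, then $\sum_{i>r}\sigma_i^2\le\|E\|_F^2$ and $\mathrm{df}(X)\le r+\|E\|_F^2$.*

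*(b) For $\lambda\ge1$, $\Phi(\lambda X)\le\Phi(X)\exp\{(\lambda^2-1)\mathrm{df}(X)\}$.*

*(c) Under $\pi_X$, the mean of $|S|$ is $\mathrm{df}(X)$. Deleting row $i$ and column $j$ multiplies $\Phi$ by $\pi_X(i\notin S,\ j\notin S')$.*

*(d) Let $A$ be indexed by $I\times J$, and let $X$ have one further row $k$ and column $t$. Define*
$$Q(X)=\det(\mathrm{Id}+X_{IJ}A^*),\qquad P(X)=\det\begin{pmatrix}\mathrm{Id}+X_{IJ}A^*&X_{It}\\X_{kJ}A^*&X_{kt}\end{pmatrix}.$$
*Then, summing over $S\subseteq I$ and $S'\subseteq J$ of equal size,*
$$Q(X)=\sum\det X_{SS'}\,\overline{\det A_{SS'}},\qquad P(X)=\sum\det X_{S\cup k,\,S'\cup t}\,\overline{\det A_{SS'}}.$$
*Consequently $|P(X)|^2+|Q(X)|^2\le\Phi(X)\Phi(A)$.*

*Proof.* Part (a) follows from the Eckart–Young theorem. For (b), apply $1+x\le e^x$ to
$$\frac{1+\lambda^2\sigma_i^2}{1+\sigma_i^2}=1+(\lambda^2-1)\frac{\sigma_i^2}{1+\sigma_i^2}.$$
For (c), differentiate $\log\Phi(\lambda X)$ in $\lambda^2$ at $1$, using both the product and the sum of minors. Deletion retains exactly the minors that avoid $i$ and $j$.

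For (d), let $A_c=\operatorname{diag}(A,c)$ with $c$ real. Linearity in the last column and Cauchy–Binet give
$$Q(X)+cP(X)=\det(\mathrm{Id}+XA_c^*)=\sum_{|S|=|S'|}\det X_{SS'}\,\overline{\det(A_c)_{SS'}}.$$
Minors of $A_c$ that use exactly one of row $k$ and column $t$ vanish. Comparing coefficients of $c$ gives both expansions. They involve disjoint sets of minors of $X$, so Cauchy–Schwarz gives the inequality. ∎

### B.3 Proof of Theorem 2

Divide all effects by $\delta$, so that the ridge parameter is one. This leaves the weights unchanged. Let $(I,J,h)$ be stable, and put $A=\tau_{IJ}(h)$ and $V=\Phi(A)$. Fix $k\notin I$, $t\notin J$ and a threshold $g$.

*Step 1: The effective rank is small.* For any $h'\in\mathcal H$, apply Assumption 1 to its four components. The $2d\times2d$ matrix $B(h')$ then differs from a matrix of rank at most $4R$ by entries of squared modulus at most $8\gamma^2/\delta^2$. By Lemma 1(a),
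$$\mathrm{df}(B(h'))\le4R+(16R)^2\,\frac{8\gamma^2}{\delta^2}=d.\tag{5}$$

*Step 2: Stability controls the bordered matrix.* For $\zeta^{2d+1}=1$, put $h_\zeta=(dh+\zeta g)/(d+1)$. This lies in $\mathcal H$, because $\mathcal H$ is convex and contains $\zeta g$. Delete an independent uniform row and column of $B(h_\zeta)$. By Lemma 1(c), Jensen's inequality and (5), the expected fraction of $\Phi$ retained is
$$\mathbb E_\pi\Big(1-\frac{|S|}{2d}\Big)^2\ge\frac14.$$
Every such deletion is the result of a move, so its value is at most $2V$. Hence $\Phi(B(h_\zeta))\le8V$.

Now let $X_z=B(h)+zB(g)/d$ for $z\in\mathbb C$. Then $X_\zeta=(1+1/d)B(h_\zeta)$. Lemma 1(b), (5) and $d\ge8$ give
$$\Phi(X_\zeta)\le8e^{2+1/d}V\le67V.$$

*Step 3: Bound the coefficients.* The functions $P(X_z)=\sum_jp_jz^j$ and $Q(X_z)=\sum_jq_jz^j$ are polynomials of degree at most $2d$, and $q_0=V$. Average the inequality of Lemma 1(d) over the $2d+1$ roots of unity. Parseval's identity gives
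$$\sum_j\big(|p_j|^2+|q_j|^2\big)\le67V^2.$$
In particular, $|p_1q_0-p_0q_1|\le\frac{67}{2}V^2$.

*Step 4: Identify the residual.* For $X$ near $B(h)$,
$$\frac{P(X)}{Q(X)}=X_{kt}-X_{kJ}A^*(\mathrm{Id}+X_{IJ}A^*)^{-1}X_{It}.$$
By (2), the derivative of this function at $B(h)$ in a direction $Z$ is
$$Z_{kt}-w_k^\top Z_{It}-Z_{kJ}v_t+w_k^\top Z_{IJ}v_t.$$
Taking $Z=B(g)/d$ yields $\ell(g)/d=(p_1q_0-p_0q_1)/V^2$. In the original units,
$$|\ell(g)|\le\tfrac{67}{2}\,d\,\delta\le6100\,R^{3/2}\gamma.$$
This holds for all thresholds, and hence for all scales. Taking real parts completes the proof. ∎

### B.4 Proof of Theorem 3

**Lemma 2.** *A real matrix $X$ with $\sum_{kt}|X_{kt}|\le\rho$ is entrywise within $46\rho R^{-3/2}$ of a matrix of rank at most $R$.*

*Proof.* For $R\le7$, use the zero matrix. Otherwise Bertrand's postulate gives a prime $p$ with $\sqrt{R/8}\le p\le\sqrt{R/2}$.

Index a matrix $G$ by the $p^3$ polynomials of degree at most two over $\mathbb F_p$, and put
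$$G_{ff'}=\frac1p\,\#\{x\in\mathbb F_p:f(x)=f'(x)\}.$$
This is the Gram matrix of the normalized indicators of their graphs, so it has rank at most $p^2$. Its diagonal entries are one, and its other entries lie in $[0,2/p]$.

Keep unchanged the $p^2$ rows of $X$ with largest $\ell_1$ norm, or all rows if there are fewer. Every remaining row has $\ell_1$ norm at most $\rho/p^2$. Let $X'$ be the block formed by the remaining rows and the $p^3$ columns of largest $\ell_1$ norm. Replace $X'$ by $X'G$, using a principal submatrix of $G$ if there are fewer columns. This changes each entry by at most $(\rho/p^2)(2/p)$. All entries not yet treated are at most $\rho/p^3$ in absolute value; set them to zero.

The result has rank at most $2p^2\le R$. Its error is at most $2\rho/p^3\le46\rho R^{-3/2}$. ∎

Let the comparisons use disjoint pairs of treatments. Number the cells $j=1,\dots,KT$, and choose signs $\xi_j\in\{-1,1\}$. In cell $j$ the outcome is $2j$ or $2j+1$. The larger value has probability $(1+\xi_j\rho)/2$ under treatment and $(1-\xi_j\rho)/2$ under baseline. Thus
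$$\tau_j(g)=\xi_j\rho\,\{g(2j+1)-g(2j)\}.\tag{6}$$

Monotonicity gives $\sum_j|\tau_j(g)|\le\rho$, so Lemma 2 proves (a). The threshold at $2j+1$ proves (b).

For (c), draw the signs independently and uniformly. The target's sign is independent of everything observed. At the target's threshold, any estimate is at distance at least $\rho$ from one of $\pm\rho$. The error probability is therefore at least $1/2$ on average over signs, and hence for some choice of signs. ∎

If $\rho\le1/(2KT)$, the same effects (6) arise with a common control. Let the control be uniform on $\{2,\dots,2KT+1\}$, and let treatment in cell $j$ move mass $\xi_j\rho$ from $2j$ to $2j+1$. The arm means themselves are then within $46\rho R^{-3/2}$ of rank $R+1$ on every scale.

## Appendix C. Proofs for Estimation Results

### C.1 Proof of Theorem 4

*Step 1: Sampling error.* Include in $\hat\tau$ the unobserved sample that a target trial would have produced. For an empirical distribution function $F_n$, Massart (1990) gives $\mathbb P(\sup|F_n-F|>x)\le2e^{-2nx^2}$. Apply this with $x=\varepsilon_n/2$ to all $2KT$ arms. With probability at least $1-\alpha$,
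$$\max_{k,t}\|\hat\tau_{kt}-\tau_{kt}\|\le\varepsilon_n.\tag{7}$$

*Step 2: Coverage.* Condition on all samples, and run the selection rule on the full $K\times T$ array. For exhaustive search, mark the selected rows and columns. For local search, mark the initial ones and every one added during the run. Also mark the row and column of one cell with the largest residual among $k\notin I$, $t\notin J$.

At most $s$ rows and $s$ columns are marked, and the marks do not depend on the target. So both the target row and the target column are unmarked with probability at least $1-s(1/K+1/T)$.

On this event, the training array gives the same final state. For exhaustive search, the first maximizer is still available. For local search, the initial state is unchanged. At each step the first improving pair is still available and still first, and deletion creates no new moves. The cell of largest residual is also a training cell. Hence $\|\hat\tau_{k^\star t^\star}-\hat\Psi_{k^\star t^\star}\|\le\hat B$, and (7) gives (a).

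*Step 3: Width.* Under Assumption 1 and (7), the empirical training array satisfies Assumption 1 with $\bar\gamma$. Theorem 2 gives (b) once the selected state is known to be stable. This is immediate for exhaustive search.

For local search, the entries of $A=\hat\tau_{IJ}(h)$ have squared modulus at most $8$, so $\sigma_1(A)^2/\delta^2\le4R/\bar\gamma^2$. As in (5), the squared singular values of $A/\delta$ beyond the first $4R$ sum to at most $4R$. Every state therefore satisfies
$$\log\Phi(A/\delta)\le4R\log(1+4R/\bar\gamma^2)+4R<N\log2.$$
The initial value is one, and each move more than doubles it. So the search reaches a stable state in fewer than $N$ moves.

*Step 4: Running time.* For each added pair, it suffices to consider thresholds at the outcomes observed in the bordered block, and one above them all. There are $2d+1$ roots of unity and $(2d)^2$ deletions. Each of the at most $N$ iterations thus evaluates polynomially many determinants. Finally, $R<K$ and $\bar\gamma\ge\varepsilon_n$ make $N$ polynomially bounded. ∎

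### C.2 Proof of Proposition 1

Put $M=\tau(g)/\delta$. Lemma 1(a) gives $\mathrm{df}(M)\le2R$. For a target $(k,t)$, let $A$ now denote $M$ with that row and column deleted. In the notation of Lemma 1(d), the prediction error is $e=\delta P(M)/\Phi(A)$.

Differentiate $\Phi(M)$ in the real entry $M_{kt}$. The sum of minors gives $2P(M)$, by Lemma 1(d). The determinant gives $2\Phi(M)W_{kt}$, where $W=(\mathrm{Id}+MM^\top)^{-1}M$. Therefore
$$e=\delta\,W_{kt}\,\frac{\Phi(M)}{\Phi(A)}.$$

Let $\Omega=\{\Phi(A)\ge\Phi(M)/2\}$. By Lemma 1(c),
$$\mathbb E\big[1-\Phi(A)/\Phi(M)\big]\le2R(1/K+1/T).$$
The variable in brackets is nonnegative, so $\mathbb P(\Omega^c)\le4R(1/K+1/T)$. Since $\|W\|_F^2\le\mathrm{df}(M)\le2R$,
$$\mathbb E[e^21_\Omega]\le\frac{4\delta^2\cdot2R}{KT}=8\gamma^2.\qquad∎$$

### C.3 Proof of Corollary 2

For sufficiency, fix $R$ that makes $\gamma_R$, or $R^{3/2}\gamma_R$, as small as desired. If $\gamma_R=0$, replace it by an arbitrarily small positive number. Apply Proposition 1, or Theorem 4 with exhaustive search. For fixed $R$ the exceptional probabilities tend to zero as $K,T\to\infty$, and a diagonal choice gives uniform consistency.

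For necessity, suppose $c=\inf_RR^{3/2}\gamma_R>0$. The models of Theorem 3 with $\rho=\min(1,c/46)$ belong to the class for all $K$ and $T$. Part (c) of that theorem rules out uniform consistency. ∎
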